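# Sharp Rates for One-Round Distributed Learning of Robust Linear Models in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce the extrapolated score (ES) estimator, which learns a possibly non-convex and misspecified linear model from one message per machine. Suppose that $m$ machines each hold $n$ points of dimension $d$, and that the master holds $N$ more. For the Huber, Hampel and Andrews losses ($s=1$) and Tukey's biweight ($s=2$), ES attains the minimax squared error of one-round learning, which we show is, up to constant factors,
$$\frac d{mn}+\frac dN\Big(\frac d{n\log n}\Big)^{s+1/2}.$$
We assume sub-Gaussian covariates, a bounded noise density, quadratic growth on a bounded parameter set, $\log^2n\lesssim d\le n^{1-\gamma}$, and $n\log n\le N\le mn$. The message length must lie in a stated range, which for $m\le d$ extends from $d\,\mathrm{polylog}(n)$ to order $\sqrt{nd}$ bits. The rate follows from general upper and lower bounds in terms of the Fourier tail of the loss.

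**Keywords:** distributed machine learning · linear models · minimax rates

## 1 Introduction

When a dataset is spread over $m$ machines, the benchmark for a learning algorithm is the squared error $d/mn$ that it could reach by pooling the data. *Interactive* algorithms reach this benchmark by repeatedly asking the machines for gradients at the master's current estimate. *Non-interactive* algorithms let each machine speak once. A machine must then summarize its data without knowing where the master will need the gradient.

Izbicki and Shelton [1] proposed to compensate with data held by the master. Their optimal weighted average (OWA) uses $N=m^2n/d$ such points to combine the local models. Their main theorem gives squared error $O(dt/mn)$ with probability $1-e^{-t}$, up to a condition number, under quadratic growth (QG) and a sub-Gaussian tail (SGT) condition. The proof uses the SGT condition at level $t/m$. At small levels this is a small-ball condition, which fails even for Gaussian estimators when $d\ge3$. So the theorem leaves open how much master data ordinary models need.

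This paper answers that question for the classical piecewise smooth losses of robust regression. Under the distributional assumptions in the abstract, we prove three things.

(i) If $\log n\lesssim d\lesssim n$, then ES reaches the pooled rate for any number of machines with
$$N=\max\Big\{n,\ mn\Big(\frac{d}{n\log(n/d)}\Big)^{s+1/2}\Big\}.$$
This is linear in $m$, where OWA's requirement is quadratic. No SGT condition is assumed.

(ii) With slightly more master data and $n/d\to\infty$, ES agrees with the pooled estimator to first order, so no condition number is lost.

(iii) In the range of parameters given in the abstract, no one-round algorithm beats ES by more than a constant factor. The lower bound holds for each fixed loss, and it matches the logarithm.

Section 2 sets up the problem and Section 3 defines ES. Section 4 states the guarantees, and Section 5 relates them to earlier work. The proofs are in the appendix.

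## 2 Problem Setting

The data are i.i.d. pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with law $P$. A parameter $w\in\mathcal W$ has loss $\ell(y,x^Tw)$. Its true loss is $L^*(w)=\mathbb E\,\ell(y,x^Tw)$, which is minimized at $w^*$. Machine $i$ holds a sample $Z_i$ of size $n$, and the master holds an independent sample $Z_0$ of size $N$.

We write $P[\cdot]$ for the expectation over one data point and $P_A[\cdot]$ for the average over a sample $A$. The empirical risk minimizer (ERM) on $A$ minimizes $L_A(w)=P_A[\ell(y,x^Tw)]$ over $\mathcal W$. We use no regularizer. The ERM on $Z=Z_1\cup\dots\cup Z_m$ is $\hat w^{erm}$. The *score* is $f(y,u)=\partial_u\ell(y,u)$, and $f^*$ denotes the function $f(y,x^Tw^*)$.

In a *one-round protocol*, each machine sends the master $B$ bits computed from its own sample. Public and private randomness are allowed. The master outputs a function of the messages and $Z_0$.

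## 3 The ES Estimator

### 3.1 Warmup: A Known Score

Suppose that machine $i$ picks a function $\Phi_i(x,y)$ and reports it, together with $G_i=P_{Z_i'}[x\Phi_i]$ computed on unused data $Z_i'$. The master can evaluate the same function on its own data and solve
$$\hat w^{es}\in\arg\min_{w\in\mathcal W}\ L_{Z_0}(w)+g^Tw,\qquad g=\frac1m\sum_{i=1}^m\big(G_i-P_{Z_0}[x\Phi_i]\big).\tag{1}$$
If every $\Phi_i$ were $f^*$, the gradient of this objective at $w^*$ would be the gradient on the pooled samples $Z_i'$. The master's sampling noise would cancel exactly.

The machines do not know $f^*$. However, (1) averages their functions, so it is enough for $\Phi_i$ to be close to $f^*$ *in expectation*.

### 3.2 The Full Estimator

Fix a smooth approximation $\tilde f$ of the score, an order $k$, and a small constant step size $\tau$. A machine computes a pilot ERM $w_0$ on a quarter of its data. It cuts another quarter into equal blocks $A_1,\dots,A_k$, and keeps the remaining half as $Z_i'$. Let
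$$f_j(x,y)=\partial_u^j\tilde f(y,x^Tw_0)/j!$$
be the Taylor coefficients at the pilot. Starting from $V_{aa}=0$ and $F_{aa}=f_0$, define vectors $V_{ab}$ and functions $F_{ab}$ for $0\le a<b\le k$ by
$$V_{ab}=V_{a,b-1}-\tau P_{A_b}[xF_{a,b-1}],\qquad
F_{ab}=\sum_{j\ge1}f_j\sum_{a=i_0<\dots<i_j=b}\ \prod_{l=1}^jx^TV_{i_{l-1}i_l}.\tag{2}$$
The machine's extrapolated score is $\Phi=\sum_{b=0}^kF_{0b}$.

The vector $V_{ab}$ estimates term number $b-a$ of a series that approximates $w^*-w_0$. Given the pilot, it depends only on blocks $a+1,\dots,b$. The factors in each product are therefore independent, and multiplying them creates no bias.

> **Algorithm 1: Calculating $\hat w^{es}$**
>
> Each machine $i$, on its own:
> - computes its pilot $w_0$ and runs (2) for $b=1,\dots,k$;
> - sends $w_0$, the vectors $V_{ab}$, and $G_i=P_{Z_i'}[x\Phi_i]$.
>
> The master rebuilds each $\Phi_i$ from its message and solves (1).

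### 3.3 Implementing ES

A message contains $O(k^2d)$ numbers, and our main theorem takes $k=O(\log(n/d))$. The $F_{ab}$ are the entries of a polynomial in the triangular matrix $(x^TV_{ab})$, so evaluating them costs $O(k^2d+k^4)$ operations per point. No Hessian is inverted. The merge costs more than OWA's, because the master evaluates $m$ functions on $Z_0$. As in [1], we assume that empirical losses are minimized globally.

## 4 Analysis

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on the constants $K,\alpha$ below and, where these are fixed, on the loss and on $\gamma$.

### 4.1 The Conditions

**Definition 1.** A model is *regular* if the following hold.

1. $\mathcal W$ is compact, lies in the ball of radius $K$ about $0$, and contains the ball of radius $1/K$ about $w^*$.
2. The variables $f^*$ and $v^Tx$, for unit vectors $v$, have sub-Gaussian norm at most $K$.
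3. Each $f(y,\cdot)$ is $K$-Lipschitz.
4. $L^*(w)-L^*(w^*)\ge\alpha\|w-w^*\|^2$ on $\mathcal W$.

Condition 4 is the lower QG condition of [1]. Conditions 1–3 are not assumed there, and they replace its other hypotheses. They imply $P[xf^*]=0$ and the upper QG condition. Our bounds on the squared error therefore also bound the generalization error $L^*(\hat w)-L^*(w^*)$.

**Lemma 1.** *Let the model be regular and let $A$ be a sample of size $n'\ge Cd$. There is a random variable $r_A\ge0$, with $\mathbb Er_A^q\le C^qe^{-cn'}$ for all $q\ge1$, such that for every $g$, every minimizer $\hat w$ of $L_A(w)+g^Tw$ over $\mathcal W$ satisfies*
$$\|\hat w-w^*\|\le(2/\alpha)\,\|P_A[xf^*]+g\|+r_A.$$
*In particular, the error of the ERM has $L^q$ norm at most $C\sqrt{(d+q)/n'}$.*

*Remark 1.* The SGT condition asks that the ERM be within $C\sqrt{dt/n}$ of $w^*$ with probability at least $1-e^{-t}$. By Lemma 1, regular models satisfy it for $t\ge1$. For an estimator with law $\mathcal N(w^*,I/n)$, the probability is $O(t^{d/2})$ as $t\to0$. This is why the condition fails at small $t$ when $d\ge3$.

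**Definition 2.** Let $0<h\le1$. A function $\tilde f(y,u)$, smooth in $u$, is an *$(\varepsilon,h)$-approximation* of the score if $P[xx^T\partial_u\tilde f(y,x^Tw^*)]\succeq\alpha I$ and, for almost every $x$, all $u$ and all $j\ge1$,
$$\mathbb E[(f-\tilde f)(y,u)^2\mid x]\le\varepsilon^2,\qquad \mathbb E[(\partial_u^j\tilde f(y,u))^2\mid x]\le(Kj!\,h^{1-j})^2.$$

### 4.2 The Main Idea: $\Phi$ Is Nearly Unbiased

For a possibly random function $R(x,y)$, put
$$\|R\|_*=\big\|\,\mathbb E[R^2\mid x]^{1/2}\big\|_{L^4}.$$
Here $(x,y)$ is a fresh point, and the inner expectation covers both $y$ and the randomness of $R$. Let $\bar\Phi$ be the mean of $\Phi$ over the machine's data.

**Lemma 2.** *Let the model be regular and let $\tilde f$ be an $(\varepsilon,h)$-approximation. Suppose that $\varepsilon^2\le d/n$ and $1\le k\le\min\{d,\ cnh^2/d\}$. Then*
$$\|\Phi-f^*\|_*^2\le C\frac{kd}n,\qquad \|\bar\Phi-f^*\|_*^2\le C\Big(\varepsilon^2+\frac dne^{-ck}\Big).$$

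### 4.3 Bounding the Estimation Error

**Theorem 3.** *Assume the hypotheses of Lemma 2 and $N\ge C(kd+\log n)$. Then, for every $m$,*
$$\mathbb E\|\hat w^{es}-w^*\|^2\le C\Big[\frac d{mn}+\frac dN\Big(\varepsilon^2+\frac dne^{-ck}\Big)\Big].\tag{3}$$
*For $1\le t\le c\min\{m,\ N/(kd+\log n)\}$, a median of ES estimates formed from the same messages has squared error at most $t$ times the right side, with probability at least $1-e^{-t}$.*

We now choose $\tilde f$ for regression losses.

**Definition 3.** A *robust loss* is $\ell(y,u)=\rho(u-y)$, where $\psi=\rho'$ is odd, bounded, Lipschitz and not identically zero, $u\psi(u)\ge0$, and $\psi'\in L^2$. It has *order* $s\ge1$ if, in addition, $\psi\in C^{s-1}$, $\psi'$ has compact support, $\psi$ consists of finitely many pieces that are smooth up to their endpoints, and $\psi^{(s)}$ has a jump.

The Huber, Hampel and Andrews losses have order 1. Tukey's biweight, $\psi(u)=u(1-u^2)_+^2$, has order 2. Only the first of these four is convex.

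Fix a robust loss, and let $\mathcal W$ be the ball of radius 3. Let $\mathcal P$ be the class of regular models in which $y$ given $x$ has a density bounded by $K$. We take $K$ large enough and $\alpha$ small enough in terms of the loss. The *minimax error* $\mathcal R$ is the infimum of all $r$ for which some one-round protocol has $\Pr[\|\hat w-w^*\|^2\le r]\ge2/3$ throughout $\mathcal P$.

Let $\varphi$ be the standard normal density and $\mathcal F$ the unitary Fourier transform. Define
$$T(\Omega)=\int_{|\omega|>\Omega}\frac{|\mathcal F\psi'(\omega)|^2}{\omega^2}\,d\omega,\qquad T_{loc}(\Omega)=\int_{\Omega\le|\omega|\le2\Omega}|\mathcal F(\psi\varphi)(\omega)|^2\,d\omega.$$
The first is the energy of $\psi$ above frequency $\Omega$, and the second is a localized version of it.

**Theorem 4.** *Fix any robust loss.*

*(a) If $d\ge C\log2m$, $n\ge Cd\log2m$ and $N\ge n$, then on $\mathcal P$, for suitable $\tilde f$ and $k$,*
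$$\mathbb E\|\hat w^{es}-w^*\|^2\le C\Big[\frac d{mn}+\frac dN\,T\Big(c\sqrt{\tfrac n{d\log2m}}\Big)\Big].$$

*(b) Let $\Omega_*=22\sqrt{n\log n/d}$. If $d\ge C\log^2n$, $n\ge Cd$, $N\le mn$ and $B\ge d$, then*
$$\mathcal R\ge c\Big[\frac d{mn}+\frac{d\;T_{loc}(\Omega_*)}{N+n\log n+\Omega_*mB/d}\Big].$$

Roughly speaking, the machines can handle the frequencies of the loss below $\sqrt{n/d}$, and the master must handle the rest.

### 4.4 The Exact Rate

The two cutoffs in Theorem 4 differ by logarithms. For losses of finite order, a better choice of $\tilde f$ closes the gap. This is our main result.

**Theorem 5.** *Fix a robust loss of order $s$, and let*
$$\Psi=\frac d{mn}+\frac dN\Big(\frac d{n\log(n/d)}\Big)^{s+1/2}.$$

*(a) Suppose that $n\ge Cd$, $d\ge C\log n$ and $N\ge n$. For every $m$, ES with $k=O(\log(n/d))$ satisfies $\mathbb E\|\hat w^{es}-w^*\|^2\le C\Psi$ on $\mathcal P$. Its median version has squared error at most $Ct\Psi$ with probability at least $1-e^{-t}$, for $1\le t\le c\min\{m,N/(kd)\}$.*

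*(b) Fix $\gamma>0$. Suppose that $C\log^2n\le d\le n^{1-\gamma}$ and*
$$n\log n\le N\le mn,\qquad Cd\log^4(mn)\le B\le\frac{Nd}{m\Omega_*}.\tag{4}$$
*Then $c\Psi\le\mathcal R\le C\Psi$.*

*(c) In the setting of (a), suppose that $n/d\to\infty$ and that the second term of $\Psi$ is $o(d/mn)$. If the pilot and the blocks receive a fraction of the data that vanishes slowly enough, then $\|\hat w^{es}-\hat w^{erm}\|=o_P(\sqrt{d/mn})$.*

*Remark 2.* The small-ball part of the SGT condition is essential to the theorem of [1]. Take Tukey's loss, $n=d^{1.1}$, $m=\sqrt d$, and OWA's sample size $N=m^2n/d$. Every model in $\mathcal P$ satisfies both QG conditions and the SGT condition for $t\ge1$. Yet by Theorem 4(b) and (14) below, every protocol with $d\,\mathrm{polylog}(d)$ bits per machine has worst-case squared error at least $d^{-0.35}/\mathrm{polylog}(d)$. The pooled rate is $d^{-0.6}$.

## 5 Other Non-Interactive Estimators

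We know of no published work that determines the one-round minimax rate of any of these four losses in growing dimension.

Zhang et al. [2] prove squared error $O(1/mn+n^{-2})$ for averaging and $O(1/mn+n^{-3})$ for a bootstrap correction, with dimension-dependent constants. They require convexity and Lipschitz second or third derivatives, which excludes all four losses. Rosenblatt and Nadler [3] show that averaging loses accuracy in high dimension. Lu et al. [4] improve OWA by adding a round of communication.

Tepavčević et al. [5] ask the question closest to ours: how much server data restores the pooled rate? They study sample-size weighted averages of convex ERMs in fixed dimension. With local bias of order $1/n$ and $m\gg n$, their answer is $N\gtrsim m^2$. Our requirement is linear in $m$, and our lower bound covers every merge procedure.

Salehkaleybar et al. [6] find the one-round error for general smooth convex functions, up to logarithms and factors depending on $d$. It contains the term $n^{-1/2}(mB)^{-1/d}$, which hardly decreases with $m$ in high dimension. Arjevani and Shamir [7] prove a one-round lower bound for specially constructed local quadratics. Dagan and Feldman [8] prove non-interactive lower bounds when each user has one point. None of these results treats a prescribed loss with many i.i.d. points per machine.

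Several ingredients of ES come from earlier work. The linear correction in (1) is that of Shamir et al. [9] and Jordan et al. [10], who broadcast a common point before collecting gradients. Products of independent estimates inside a Taylor expansion are used in functional estimation by Koltchinskii and Li [11]; see also Chang and Kuchibhotla [12]. Logarithmic gains from approximation followed by unbiased estimation go back to Lepski et al. [13] and Cai and Low [14]. Recursion (2) applies these ideas to an implicitly defined point and returns a whole function, which removes the broadcast.

Our lower bound uses the link between hypercontractivity and data processing found by Ahlswede and Gács [15]. Data processing inequalities are standard in distributed estimation [16, 17]. We need a version for inputs that look independent only in small groups, and prove it as Lemma 6.

## 6 Conclusion

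We determined, up to constants and within the range of Theorem 5(b), the best error that one round of communication can achieve for each robust loss of finite order. The answer is the energy of the score above frequency $\sqrt{n\log n/d}$, times $d/N$, plus the pooled error. The exact rate remains open when $n/d$ is subpolynomial and when messages are longer than (4) allows.

## Appendix: Proofs

### Proof of Lemma 1

For $v=w-w^*$, let $D_v=\ell(y,x^Tw)-\ell(y,x^Tw^*)-f^*x^Tv$. Then $P[D_v]\ge\alpha\|v\|^2$ on $\mathcal W$, and
$$|D_v-D_{v'}|\le K(|x^Tv|+|x^Tv'|)\,|x^T(v-v')|.$$
On the ball of radius $r$, this increment has sub-exponential norm at most $Cr\|v-v'\|$. Take $2^{-j}r$-nets of the ball, of size $e^{Cjd}$. Apply Bernstein's inequality at level $u+Cjd$ to the links between successive nets, and sum over $j$. For $d\le u\le n'$ this gives, with probability at least $1-e^{-u}$,
$$\sup_{\|v\|\le r}|(P_A-P)[D_v]|\le Cr^2\sqrt{u/n'}.\tag{5}$$

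Call $r\in\{2K\cdot2^{-j}:j\ge0\}$ *bad* if the supremum exceeds $\alpha r^2/8$. By (5) with $u=cn'$, each radius is bad with probability at most $e^{-cn'}$. Let $r_A$ be the largest bad radius, or $0$ if there is none. Summing over the radii bounds $\mathbb Er_A^q$.

Put $\xi=P_A[xf^*]+g$ and $v=\hat w-w^*$. Optimality gives $\xi^Tv+P_A[D_v]\le0$. If $\|v\|>r_A$, then the radius $r$ with $r/2<\|v\|\le r$ is not bad. Hence $P_A[D_v]\ge\alpha\|v\|^2/2$, and $\|v\|\le2\|\xi\|/\alpha$.

For the last claim take $g=0$. If $d+q\le n'$, Bernstein's inequality on a net of the sphere bounds the $L^q$ norm of $\|\xi\|$ by $C\sqrt{(d+q)/n'}$. That of $r_A$ is at most $Ce^{-cn'/q}\le C\sqrt{q/n'}$. If $d+q>n'$, use the boundedness of $\mathcal W$. ∎

### Proof of Lemma 2

Let $\delta=\sqrt{d/n}$. By hypothesis, $\sqrt k\,\delta/h$ is below a small constant, which we choose last. By Lemma 1, $\|w_0-w^*\|$ has $L^{8d}$ norm at most $C_1\delta$. Put
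$$\Gamma=\max\{1,\ \|w_0-w^*\|/(eC_1\delta)\},$$
and call the pilot *good* if $\Gamma=1$. In Steps 1–3 we condition on the pilot.

**Step 1: products.** For a random vector $V$, define the norm
$$[V]=\max\Big\{(\mathbb E\|V\|^2)^{1/2},\ \sqrt k\sup_{\|v\|=1}(\mathbb E(v^TV)^2)^{1/2}\Big\}.$$
For a sub-Gaussian vector $x$ and $M\succeq0$, the inequality of [18] gives $\|x^TMx\|_{L^q}\le C(\operatorname{tr}M+q\|M\|)$. Let $V_1,\dots,V_j$ be independent with $j\le k+1$, and let $G$ be a fixed function with $\mathbb E[G^2\mid x]\le\sigma^2$. Hölder's inequality, with $M=\mathbb EV_lV_l^T$ and $q=2j$, yields
$$\Big\|G\prod_lx^TV_l\Big\|_*\le\sigma C^j\prod_l[V_l].\tag{6}$$

Next, $P[xG\prod_lx^TV_l]=QV_1$, where $Q=P[xx^TG\prod_{l\ge2}x^TV_l]$ is independent of $V_1$. Therefore $[QV_1]\le(\mathbb E\|Q\|^2)^{1/2}[V_1]$. Since $\|P[xx^TR]\|\le C\,P[R^2]^{1/2}$ for any $R$, (6) gives
$$\Big[P\big[xG\textstyle\prod_lx^TV_l\big]\Big]\le\sigma C^j\prod_l[V_l].\tag{7}$$
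Finally, if $R$ is independent of $A_b$, then computing variances and using $k\le d$ gives
$$\big[(P_{A_b}-P)[xR]\big]\le C\sqrt{d/|A_b|}\,\|R\|_*\le C\sqrt k\,\delta\,\|R\|_*.\tag{8}$$

**Step 2: the size of $V_{ab}$.** Let $H(w)=P[xx^T\partial_u\tilde f(y,x^Tw)]$. Definition 2 gives $\|H(w)\|\le C$ and $\|H(w)-H(w^*)\|\le C\|w-w^*\|/h$. So $H(w)\succeq(\alpha/2)I$ within distance $ch$ of $w^*$. Fix $\tau$ so that $\tau\|H(w)\|\le1$ for all $w$, and put $\kappa=\tau\alpha/4\le1/4$.

We have $\|f_0-f^*\|_*\le C\Gamma\delta$, and hence $\|P[xf_0]\|\le C\Gamma\delta$. Also $\|f_0\|_*\le C$, since $w_0\in\mathcal W$. By (8), $[V_{a,a+1}]\le\Gamma\beta_1$ with $\beta_1=C\sqrt k\,\delta$.

For $b-a\ge2$, recursion (2) writes $V_{ab}$ as $(I-\tau P_{A_b}[xx^Tf_1])V_{a,b-1}$ plus the terms with $j\ge2$. For a good pilot, $\|I-\tau H(w_0)\|\le1-2\kappa$. By (6) and (8), the first term then has norm at most $(1-\kappa)[V_{a,b-1}]$. Applying (6)–(8) to the other terms, we obtain $[V_{a,a+l}]\le\beta_l$, where
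$$\beta_{l+1}=(1-\kappa)\beta_l+\sum_{j\ge2}C^jh^{1-j}\sum_{l_1+\dots+l_j=l}\beta_{l_1}\cdots\beta_{l_j}.$$
For an arbitrary pilot the coefficient $1-\kappa$ is replaced by at most $3$. Induction then gives $[V_{a,a+l}]\le(6\Gamma)^l\beta_l$.

Let $z=1+\kappa/2$ and $\Sigma_l=\sum_{i\le l}z^i\beta_i$. Then
$$\Sigma_{l+1}\le2\beta_1+(1-\kappa/2)\Sigma_l+2\sum_{j\ge2}C^jh^{1-j}\Sigma_l^j.$$
If $\Sigma_l\le8\beta_1/\kappa$, the last term is at most $\kappa\Sigma_l/4$, because $\beta_1/h$ is small. By induction,
$$\sum_{l\le k}z^l\beta_l\le\Sigma:=8\beta_1/\kappa\le C\sqrt k\,\delta.\tag{9}$$
By (6), a good pilot has $\|\Phi-f_0\|_*\le\sum_{j\ge1}C^jh^{1-j}\Sigma^j\le C\Sigma$. Thus
$$\|\Phi-f^*\|_*\le C\Sigma\ \text{ for good pilots},\qquad\|\Phi-f^*\|_*\le C(6\Gamma)^k\Sigma\ \text{ for all pilots}.\tag{10}$$

**Step 3: the mean, for a good pilot.** The mean $v_l=\mathbb EV_{a,a+l}$ does not depend on $a$, and $\sqrt k\|v_l\|=[v_l]\le\beta_l$. By independence of the factors,
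$$\bar\Phi_r:=\sum_{b\le r}\mathbb EF_{0b}=f_0+\sum_{j\ge1}f_j\sum_{l_1+\dots+l_j\le r}\ \prod_{i=1}^jx^Tv_{l_i}.$$
Let $\Delta=\sum_{l\le k}v_l$ and $w_1=w_0+\Delta$. Then $\|w_1-w^*\|\le C\delta$.

Taylor's formula with integral remainder and (6) give
$$\Big\|\tilde f(y,x^Tw_1)-\sum_{j\le k}f_j\,(x^T\Delta)^j\Big\|_*\le Kh^{-k}(C\Sigma)^{k+1}\le C\Sigma2^{-k}.$$
Expand the powers of $x^T\Delta$. By (6) and (9), the terms with $l_1+\dots+l_j\ge k$ have total norm at most $z^{-k}\sum_{j\ge1}C^jh^{1-j}\Sigma^j$. Hence both $\bar\Phi_{k-1}$ and $\bar\Phi_k$ are within $C\Sigma z^{-k}$ of $\tilde f(y,x^Tw_1)$.

Taking means in (2) and telescoping gives $v_k=-\tau P[x\bar\Phi_{k-1}]$. Since $\|v_k\|\le\Sigma z^{-k}$, the map $w\mapsto P[x\tilde f(y,x^Tw)]$ has norm at most $C\Sigma z^{-k}$ at $w_1$. At $w^*$ it has norm at most $C\varepsilon$. Its Jacobian $H$ is at least $(\alpha/2)I$ on the segment between these points. So $\|w_1-w^*\|\le C(\varepsilon+\Sigma z^{-k})$, and Definition 2 gives
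$$\|\bar\Phi_k-f^*\|_*\le C(\varepsilon+\Sigma z^{-k}).$$

**Step 4: averaging over the pilot.** Since $k\le d$,
$$\mathbb E[(6\Gamma)^{2k};\Gamma>1]\le36^d\,\mathbb E[\Gamma^{8d};\Gamma>1]\le36^de^{-8d}\le e^{-4k}.$$
By (10) and Minkowski's inequality, pilots that are not good add at most $C\Sigma e^{-2k}$ to either norm. The factor $\sqrt k$ in $\Sigma z^{-k}$ is absorbed by decreasing $c$. ∎

### Proof of Theorem 3

Let $R_i=\Phi_i-f^*$. The vector $\xi=P_{Z_0}[xf^*]+g$ equals
$$\frac1m\sum_iP_{Z_i'}[xf^*]+\frac1m\sum_i(P_{Z_i'}-P)[xR_i]-(P_{Z_0}-P)\Big[x\,\frac1m\sum_iR_i\Big].\tag{11}$$
The $R_i$ are i.i.d. and independent of the samples $Z_i'$ and $Z_0$. The three terms therefore have second moments at most
$$\frac{Cd}{mn},\qquad\frac{Cd}{mn}\|R_1\|_*^2,\qquad\frac{Cd}N\Big(\|\bar\Phi-f^*\|_*^2+\frac{\|R_1\|_*^2}m\Big).$$
By Lemma 2 and $kd\le\min\{n,N\}$, $\mathbb E\|\xi\|^2$ is at most the right side of (3). So is $\mathbb Er_{Z_0}^2\le Ce^{-cN}$, because $N\ge C(k+\log n)$. Lemma 1 now gives (3).

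For the tail bound we use the usual median argument [19]. Split the machines and $Z_0$ into $\lceil8t\rceil$ equal groups, and compute ES in each. By (3), the estimates are independently within $r$ of $w^*$ with probability at least $3/4$, where $r^2$ is $Ct$ times the bracket in (3). By Hoeffding's inequality, more than half of them are this close with probability at least $1-e^{-t}$. Output the estimate that centers the smallest ball containing more than half of the estimates. It is then within $3r$ of $w^*$. ∎

### Proof of Theorem 4(a)

Let $\psi_{hi}\in L^2$ have Fourier transform $1_{|\omega|>\Omega}\,\mathcal F\psi'(\omega)/(i\omega)$. Put $\tilde\psi=\psi-\psi_{hi}$ and $\tilde f(y,u)=\tilde\psi(u-y)$. Suppose that $\Omega\ge C$ and
$$\int_{|\omega|\le\Omega}e^{2h|\omega|}\,|\mathcal F\psi'(\omega)|^2\,d\omega\le C.\tag{12}$$
We claim that, on $\mathcal P$, $\tilde f$ is an $(\varepsilon,h)$-approximation with $\varepsilon^2=KT(\Omega)$, after enlarging the constant in Definition 2.

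The density bound turns $L^2$ norms into conditional second moments. We have $\|\psi_{hi}\|_2^2=T(\Omega)$. The inequality $(h|\omega|)^{j-1}\le(j-1)!\,e^{h|\omega|}$ and (12) give $\|\tilde\psi^{(j)}\|_2\le Cj!\,h^{1-j}$. The Hessian of $L^*$ at $w^*$ is $P[xx^T\psi'(x^Tw^*-y)]$, which is at least $2\alpha I$ by quadratic growth. Replacing $\psi'$ by $\tilde\psi'$ changes it by at most $C\|\psi_{hi}'\|_2$. This is at most $\alpha$ for large $\Omega$, which proves the claim.

Take $k=\lceil C\log2m\rceil$, $h=C\sqrt{kd/n}$ and $\Omega=1/h$. Then (12) holds and $e^{-ck}\le1/m$. If $KT(\Omega)\le d/n$, Theorem 3 gives the result.

Otherwise use $k'=1$, $h'=C\sqrt{d/n}$ and $\Omega'=1/h'$. Since $\psi'\in L^2$, we have $T(\Omega')=o(\Omega'^{-2})$, so $KT(\Omega')\le d/n$ when $n/d$ is large. The second term of (3) is then at most $C(d/N)(d/n)\le C(d/N)T(\Omega)$. ∎

### A Data Processing Inequality

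For a vector $\lambda$ and a set $S\subseteq\{1,\dots,n\}$, write $\lambda_S=\prod_{j\in S}\lambda_j$. Fix $0<\eta\le1/2$. For $\lambda\in[-1,1]^n$, let $Q_\lambda$ be the law of $Y\in\{\pm1\}^n$ with density $\prod_j(1+\eta\lambda_jY_j)$ relative to the uniform law $Q_0$.

**Lemma 6.** *Let $n\ge2$, and let $\lambda$ be random with $|\mathbb E\lambda_S\lambda_{S'}|\le n^{-2|S\triangle S'|}$ whenever $|S|,|S'|\le D$. Put $t_D=\sum_{|S|>D}\eta^{2|S|}\mathbb E\lambda_S^2$. Let $M$ be the finite-valued output of a fixed channel applied to $Y$. Let $Q_\lambda^M$ be its law, and let $I$ be the mutual information of $Y$ and $M$ under $Q_0$. Then*
$$\mathbb E\,\mathrm{KL}(Q_\lambda^M\|Q_0^M)\le C\eta^2(1+I)+Cn^2t_D.$$

*Proof.* By the strong functional representation lemma [20], under $Q_0$ we can write $M$ as a function of $Y$ and an independent seed, so that its entropy given the seed is at most $I+\log_2(I+1)+4$, measured in bits. Since $Q_0$ has full support, this represents the same channel under every $Q_\lambda$. By convexity of KL, it suffices to treat a deterministic $M$, with its entropy in place of $I$.

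Let $\pi_M=Q_0(M)\ge2^{-n}$, and consider the likelihood ratio
$$r_M=\frac{Q_\lambda(M)}{\pi_M}=\sum_S\eta^{|S|}\lambda_S\,\mathbb E_0[Y_S\mid M].$$
Put $\bar r_M=\mathbb E_\lambda r_M$ and $a_M=1+\mathbb E_\lambda(r_M-1)^2$. From $r\log r\le r\log a+r^2/a-r$ we get
$$\mathbb E_\lambda[r_M\log r_M-r_M+1]\le\bar r_M\log a_M+2(1-\bar r_M)(1-1/a_M)\le(\bar r_M+2)\log a_M.$$
Consequently
$$\mathbb E\,\mathrm{KL}\le3\sum_M\pi_M\log a_M+\sum_M\pi_M(\bar r_M-1)\log a_M.\tag{13}$$

Split $r_M-1$ into the parts with $1\le|S|\le D$ and with $|S|>D$. The numbers $\mathbb E_0[Y_S\mid M]$ are the Fourier coefficients $F_S$ of $F=1_M/\pi_M$. Bonami's inequality [21] states that $\sum_S\eta^{2|S|}F_S^2\le\|F\|_{1+\eta^2}^2$, and the right side is at most $\pi_M^{-2\eta^2}$. The Gram matrix of $(\lambda_S)_{|S|\le D}$ has absolute row sums at most $(1+n^{-2})^n\le2$. So the first part has second moment at most $2(\pi_M^{-2\eta^2}-1)$.

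Let $b_M$ be the second moment of the other part. Jensen's inequality and Parseval's identity give $\sum_M\pi_Mb_M\le t_D$. Since $1+4(u-1)\le u^4$,
$$\log a_M\le8\eta^2\log(1/\pi_M)+\log(1+2b_M).$$
This bounds the first sum in (13) as required.

In the same way,
$$\chi^2:=\sum_M\pi_M(\bar r_M-1)^2\le\sum_{S\ne\emptyset}\eta^{2|S|}(\mathbb E\lambda_S)^2\le2\eta^2n^{-3}+t_D.$$
By Cauchy–Schwarz and $\log(1+u)\le\sqrt u$, the second sum in (13) is at most $\chi\,(8\eta^2n+\sqrt{2t_D})\le C\eta^2+Cn^2t_D$. ∎

### Proof of Theorem 4(b)

Write $\Omega=\Omega_*$, $T_{loc}=T_{loc}(\Omega)$, and $N'=N+n\log n+\Omega mB/d$. Steps 1–4 prove the second term, for which we may assume $T_{loc}>0$. Step 5 proves the first.

**Step 1: the models.** Let $\Lambda$ be the part of $\psi\varphi$ with frequencies $\Omega\le|\omega|\le2\Omega$, divided by $\sqrt{\Omega T_{loc}}$. It is real and odd. By Cauchy–Schwarz, $\|\mathcal F\Lambda\|_1\le\sqrt{2\pi}$. For a standard normal $e$, any $u$ and any $\sigma>0$, it follows that
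$$|\Lambda|\le1,\quad\mathbb E\Lambda(e)^2\le\frac1\Omega,\quad\mathbb E\psi(e)\Lambda(e)=\sqrt{\frac{T_{loc}}\Omega},\quad|\mathbb E\Lambda(u+\sigma e)|\le\exp(-\sigma^2\Omega^2/2).$$

Let $p=\lfloor d/2\rfloor$, and split $x=(x',x'')\in\mathbb R^p\times\mathbb R^{d-p}$. Put $\eta^2=c_0\Omega d/N'\le22c_0$, where $c_0$ is a small constant. For $\theta\in\mathbb R^p$ and a unit vector $\nu\in\mathbb R^{d-p}$, let $(x,e)$ have density
$$1+\eta\,\Lambda(e)\operatorname{sign}(\nu^Tx'')$$
relative to the standard Gaussian law, and set $y=\theta^Tx'+e$. Each of $x$ and $(x',e)$ is still standard Gaussian. The density of $y$ given $x$ is at most 1.

**Step 2: the minimizer.** Write $L^*((\theta,0)+v)=J(v)=J_0(v)+\eta J_1(v)$, where $J_0$ is the value at $\eta=0$. The gradient of $J_1$ is bounded by $C$, and both gradients are $C$-Lipschitz. With $\sigma=\sqrt{1+\|v\|^2}$,
$$\nabla J_0(v)=v\,\mathbb E[e\psi(\sigma e)]/\sigma.$$
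The scalar factor is positive and smooth in $\sigma$. So $J_0(v)-J_0(0)\ge c\|v\|^2$ for $\|v\|\le4$, and $J_0$ is strongly convex on a ball of constant radius $r_0\le1$.

For small $\eta$, the function $J$ is also strongly convex on that ball, and $J(v)-J(0)\ge c\|v\|^2$ for $r_0/2\le\|v\|\le4$. Hence $J$ has a unique minimizer on $\|v\|\le4$, of norm below $r_0/2$, and grows quadratically around it. So the model belongs to $\mathcal P$ whenever $\|\theta\|\le1$.

Since $J$ is invariant under orthogonal maps that fix $(0,\nu)$, we have $w^*=(\theta,\zeta\nu)$, where $\zeta$ depends on neither $\theta$ nor $\nu$. Moreover,
$$\nabla J(0)=-\eta\sqrt{2T_{loc}/(\pi\Omega)}\,(0,\nu).$$
As $\nabla J$ is Lipschitz, $\zeta^2\ge c\eta^2T_{loc}/\Omega=cc_0\,dT_{loc}/N'$.

**Step 3: one message.** Draw $\theta\sim\mathcal N(0,I/n)$ and, independently, a uniform $\nu$. Condition on the public randomness. Let $U=(x_j',y_j)_{j\le n}$ be the indicated part of one machine's data, and let $X'$ have rows $x_j'$. Given $U$, the vector $\theta$ is Gaussian with covariance $(nI+X'^TX')^{-1}$, and $\nu$ remains uniform and independent of $\theta$.

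Let $D=\lfloor p/(128\log n)\rfloor$. Call $U$ *good* if $\|X'\|\le3\sqrt n$ and every set of $2D$ rows of $X'$ has least singular value at least $\sqrt p/2$. For an $a\times b$ Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $\exp(-t^2/2)$ [22]. So $U$ fails to be good with probability at most $\exp(-n/2)+n^{2D}\exp(-p/32)\le1/n$.

Fix a good $U$, and put $\lambda_j=\Lambda(y_j-\theta^Tx_j')$. Any $2D$ of the residuals $y_j-\theta^Tx_j'$ are jointly Gaussian with covariance at least $\sigma^2I$, where $\sigma^2=p/(40n)$. Write them as a Gaussian vector plus independent $\mathcal N(0,\sigma^2)$ coordinates, and integrate these coordinates first. In $\lambda_S\lambda_{S'}$, each index of $S\triangle S'$ then contributes at most $\exp(-\sigma^2\Omega^2/2)\le n^{-2}$. Each index of $S\cap S'$ contributes at most 1. So $\lambda$ satisfies the hypothesis of Lemma 6.

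Given $(U,\theta,\nu)$, the signs $Y_j=\operatorname{sign}(\nu^Tx_j'')$ have law $Q_\lambda$. Given these signs as well, the law of the $x_j''$ depends on neither $\theta$ nor $\eta$. For fixed $(U,\nu)$, the message is therefore the output of a fixed channel applied to $Y$.

It remains to average the two terms in Lemma 6. When $\eta=0$, the sign vectors for the members of an orthonormal basis are independent. Their mutual informations with the message sum to at most $B$. Averaging over the basis gives $\mathbb E_\nu I\le B/(d-p)$.

Without conditioning on $U$, the $\lambda_j$ are i.i.d. with $\mathbb E\lambda_j^2\le1/\Omega$. For small $c_0$ we have $n\eta^2/\Omega\le c_0d/\log n\le D/6$. Also $D\ge4\log_2n$, because $d\ge C\log^2n$. Thus
$$\mathbb E_Ut_D\le\sum_{j>D}\binom nj\Big(\frac{\eta^2}\Omega\Big)^j\le n\eta^2\sum_{j\ge D}\frac{(D/6)^j}{j!}\le n\eta^22^{1-D}\le\frac{\eta^2}{n^2}.$$
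When $U$ is not good, we use $\mathrm{KL}\le n\eta^2$. Altogether, the expected conditional divergence of one message is at most $C\eta^2B/d$.

**Step 4: all messages.** Let $\mathbb P$ be the joint law of $\theta$, $\nu$, every machine's $U$, the messages and $Z_0$. Let $\mathbb Q$ be the same law with $\eta=0$. Each point of $Z_0$ contributes at most $\eta^2/\Omega$ to the divergence. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le N\eta^2/\Omega+Cm\eta^2B/d\le Cc_0d.$$

Let $E$ be the event that the second block of the output is within $|\zeta|/2$ of $\zeta\nu$. Under $\mathbb Q$ the output is independent of $\nu$, and $E$ confines $\nu$ to a cap of angle $\pi/6$. So $\mathbb Q(E)\le\exp(-cd)$. By data processing,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac14$$
for small $c_0$. Since $\|\theta\|\le1$ with probability at least $0.99$, some model in $\mathcal P$ has $\Pr(E)<2/3$. Hence $\mathcal R\ge\zeta^2/4$.

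**Step 5: the pooled term.** Take $\eta=0$, so that $w^*=(\theta,0)$, and reveal all the data, which are at most $2mn$ points. With probability at least $0.99$, the posterior of $\theta$ is Gaussian with covariance at least $I/(19mn)$. Such a posterior gives mass at most $1/4$ to any ball of radius $c\sqrt{d/mn}$. Hence $\mathcal R\ge cd/mn$. ∎

### Proof of Theorem 5

Let $\psi^{(s)}$ have jumps $J_l$ at the points $u_l$. Integration by parts gives $|\mathcal F\psi'(\omega)|\le C(1+|\omega|)^{-s}$ and
$$\sqrt{2\pi}\,\mathcal F(\psi\varphi)(\omega)=(i\omega)^{-s-1}\sum_lJ_l\,\varphi(u_l)e^{-i\omega u_l}+O(|\omega|^{-s-2}).$$
The mean square of the trigonometric sum over $[\Omega,2\Omega]$ tends to $\sum_lJ_l^2\varphi(u_l)^2>0$. So, for large $\Omega$,
$$T(\Omega)\le C\Omega^{-2s-1},\qquad T_{loc}(\Omega)\ge c\,\Omega^{-2s-1}.\tag{14}$$

**(a)** Use the function $\tilde f$ from the proof of Theorem 4(a), now with
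$$k=\lceil C\log(n/d)\rceil,\qquad h=C\sqrt{kd/n},\qquad\Omega=\frac{\log(1/h)}{4h}.$$
The constants are chosen so that $e^{-ck}\le(d/n)^{s+1}$ and $k\le cnh^2/d$. The hypotheses ensure that $k\le d$ and that $h$ is small.

The frequencies $|\omega|\le1/h$ contribute at most $C$ to (12). The others contribute at most
$$Ce^{2h\Omega}\int_{1/h}^\infty\omega^{-2}\,d\omega=C\sqrt h.$$
So (12) holds. The cutoff is $\Omega\asymp\sqrt{(n/d)\log(n/d)}$. By (14),
$$\varepsilon^2=KT(\Omega)\le C\Big(\frac d{n\log(n/d)}\Big)^{s+1/2}\le\frac dn.$$
Theorem 3 gives both claims.

**(b)** Here $\log(n/d)\asymp\log n$. By (4), the denominator in Theorem 4(b) is at most $3N$. That theorem and (14) give $\mathcal R\ge c\Psi$.

For the upper bound we round the messages. By the moment bounds in the proof of Lemma 2 and Markov's inequality, with probability at least $0.99$ every transmitted vector and every covariate in $Z_0$ has norm at most $(mn)^C$. The derivatives of $\tilde\psi$ satisfy $\|\tilde\psi^{(j)}\|_\infty\le C\Omega^j$. Each $\Phi_i$ is a sum of $2^k$ products with at most $k+1$ factors. On this event, $g$ is therefore an $(mn)^{Ck}$-Lipschitz function of the messages.

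Keeping $Ck\log(mn)$ bits of each number changes $g$ by at most $1/mn$. This takes $O(dk^3\log(mn))\le B$ bits per machine. Lemma 1 holds for all $g$ at once, so it applies to the rounded vector. The bounds in the proof of Theorem 3 and Markov's inequality give $\mathcal R\le C\Psi$.

**(c)** Let $r=\sqrt{d/mn}$. Give the pilot and the blocks $n_0=o(n)$ points, and tune them as in (a) for that sample size. Let $n_0/n$ vanish so slowly that $n_0/d\to\infty$ and the second term of $\Psi$, with $n_0$ in place of $n$, is still $o(r^2)$.

Lemma 2 gives $\|R_i\|_*\to0$, and the last two terms of (11) are $o_P(r)$. The samples $Z_i'$ omit a vanishing fraction of $Z$, so $\xi=P_Z[xf^*]+o_P(r)$. By Lemma 1, both estimators are within $O_P(r)$ of $w^*$.

Let $H^*=\nabla^2L^*(w^*)\succeq2\alpha I$. The density bound gives
$$\|\nabla^2L^*(w^*+v)-H^*\|^2\le C\,\mathbb E\|\psi'(\cdot+x^Tv)-\psi'\|_2^2.$$
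This tends to zero with $\|v\|$, uniformly over $\mathcal P$, because translation is continuous in $L^2$. Now apply (5) with $u=\sqrt{dn'}$. On any ball of radius $O(r)$, each of the two objectives equals a constant plus
$$P_Z[xf^*]^Tv+\tfrac12v^TH^*v+o_P(r^2).$$
The minimizer of this quadratic is feasible with probability tending to one. Hence both estimators equal $w^*-(H^*)^{-1}P_Z[xf^*]+o_P(r)$. ∎
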